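\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Atr}{A^{(\textnormal{tr})}}
\newcommand{\Ate}{A^{(\textnormal{te})}}
\newcommand{\Ztr}{\hat{Z}^{(\textnormal{tr})}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\ind}{\overset{\textnormal{ind.}}{\sim}}
\newcommand{\pto}{\overset{\textnormal{p}}{\rightarrow}}
\newcommand{\dto}{\overset{\textnormal{d}}{\rightarrow}}
\newcommand{\qa}{\phi_{1-\alpha/2}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Bern}{Bernoulli}
\DeclareMathOperator{\Pois}{Poisson}
\DeclareMathOperator{\Bin}{Binomial}

\title{A short proof of selective coverage\\ for a single realization of a network}
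\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given one network with independent edges, an analyst may wish to estimate communities and then report a confidence interval for a contrast of their connectivities. Ancell, Witten and Kessler construct such intervals by splitting the network into a train network and a test network. Their main result, for Bernoulli edges, is that the coverage conditional on the train network is asymptotically at least the nominal level. Its proof rests on six auxiliary lemmas and four subsequence arguments. We give a proof of about a page that uses Chebyshev's inequality, Slutsky's theorem, and a single application of the scalar central limit theorem. The estimator is a weighted sum of ratios, so that its error and its estimated variance can both be written exactly, term by term, using factors that tend to one. Because the argument involves no compactness, it also applies to sparse networks and to communities of very different sizes. We recover the results for Gaussian and Poisson edges as well.
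\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \textit{network}, each observation is an \textit{edge} attached to a pair of \textit{nodes}. A common way to summarize such data, suggested by the stochastic block model \citep{holland1983}, is to sort the nodes into communities and to report the average connectivity of each pair of communities. Usually only one network is observed, and so the edges that determine the communities must also be used to assess them. Intervals that ignore this reuse can cover far less often than advertised; \citet{neufeld2026} review the general problem.

Several remedies are available. For model selection, one can hold out the edges among a set of nodes \citep{chen2018} or a random set of node pairs \citep{li2020}. For interval estimation, \citet{auerbach2026} obtain coverage simultaneously over all pairs of sufficiently large groups. \citet{ancell2025}, hereafter AWK, instead use external randomness to turn one network into a train network and a test network on the full node set. They apply \textit{data thinning} \citep{rasines2023,neufeld2024} to Gaussian and Poisson edges, and \textit{data fission} \citep{leiner2025} to Bernoulli edges. \citet{wang2026} have since used the same Bernoulli split for cross-validation.

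This paper concerns the main result of AWK, their Proposition~8, which establishes asymptotic selective coverage for Bernoulli edges. The difficulty is that the estimator is nonlinear, while the edge means, the community proportions and the contrast all change with the number of nodes and need not converge. The only proof that we know of is the original one. It establishes a normal limit in each of several groups of edges, transforms each limit using the mean value theorem and uniform continuity, merges the groups in pairs, passes to a multivariate limit, and projects onto the contrast. It then takes the variance estimate through similar stages. In all, it uses six lemmas and four separate arguments by subsequences (AWK, Supplements S4.1 and S4.7). One could compress it by extracting a single subsequence and quoting a uniform delta method \citep[Theorem~3.8]{vaart1998}; see also \citet{kasy2015}. However, that route keeps the compactness argument and the multivariate limit, and it moves the linearization into a citation.

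In this paper, we show that compactness, multivariate limits and Taylor expansion can all be avoided. We rely on two observations. First, the nonlinear map is a ratio of linear functions, so its increment equals a linear term divided by an explicit factor, and that factor lies between two ratios of a sample proportion to its mean. Second, if the contrast is formed and standardized \emph{before} any limit is taken, then each edge makes a uniformly small contribution to it, whatever the coefficients may be. Hence it does not matter whether the coefficients converge. The resulting proof requires only that the edge count in each group have a diverging conditional variance, which is weaker than the assumptions of AWK.

The procedure, the selected parameters and the intervals below are all due to AWK. We also retain their reason for conservativeness, namely the classical fact that unequal success probabilities reduce the variance of a count with a given mean \citep[see][]{hoeffding1956}. Expressing a ratio estimator through the relative errors of sample means is a standard device in survey sampling \citep[Chapter~6]{cochran1977}; see also \citet{freedman2008}. Our contribution is the shorter proof that these ingredients yield, together with the weaker hypotheses.

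We proceed as follows. Section~\ref{sec:strategy} recalls the strategy of AWK, and Sections~\ref{sec:split}--\ref{sec:inference} treat its three steps in turn. The main result is Proposition~\ref{prop:bernoulli}. Section~\ref{sec:discussion} contains a discussion. Proofs are collected in the Supplement, with the main one in Supplement~\ref{app:bernoulli}.

\section{The general strategy}
\label{sec:strategy}

Let $A$ be the $n \times n$ adjacency matrix of the network. Its entries are independent, with unknown means $M_{ij} := \E[A_{ij}]$. In the main text, edges are directed and self-loops are permitted; Supplement~\ref{app:undirected} covers the other cases.

\begin{algorithm}[\citealp{ancell2025}]
\label{alg:general} \leavevmode
\begin{enumerate}[I.]
\item Randomize $A$ to obtain a train network $\Atr$ and a test network $\Ate$.
\item Use $\Atr$ to choose communities and a contrast, and thereby a parameter.
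\item Build an interval for that parameter from the law of $\Ate$ given $\Atr$.
\end{enumerate}
\end{algorithm}

The goal is \emph{selective coverage} \citep{fithian2017}: conditional on $\Atr$, the interval should contain the parameter with probability at least $1-\alpha$, where $\alpha \in (0,1)$ is fixed. Step~II may use auxiliary randomness that is independent of $(\Atr,\Ate)$. In that case we condition on its outcome too, without changing the notation; this does not affect the law of $\Ate$ given $\Atr$.

As in AWK, asymptotic statements refer to a sequence of networks with $n \to \infty$, and they hold along a given sequence of realizations of the train network and of the choices made in Step~II. We drop the index $n$ throughout. We write $\qa$ for the $(1-\alpha/2)$-quantile of $\mathcal{N}(0,1)$.

\section{Step I: splitting the network}
\label{sec:split}

Gaussian and Poisson edges can be divided into independent parts. We quote the following standard facts \citep[see][]{neufeld2024}, which play no role in the Bernoulli case.

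\begin{proposition}[Thinning]
\label{prop:thinning}
Fix $\epsilon \in (0,1)$. In each of the following cases, $\Ate := A - \Atr$ is independent of $\Atr$.
\begin{enumerate}[(i)]
\item If $A_{ij} \ind \mathcal{N}(M_{ij},\tau^2)$ and $\Atr_{ij} \mid A \ind \mathcal{N}(\epsilon A_{ij}, \epsilon(1-\epsilon)\tau^2)$, then\\ $\Ate_{ij} \ind \mathcal{N}((1-\epsilon)M_{ij}, (1-\epsilon)\tau^2)$.
\item If $A_{ij} \ind \Pois(M_{ij})$ and $\Atr_{ij} \mid A \ind \Bin(A_{ij},\epsilon)$, then\\ $\Ate_{ij} \ind \Pois((1-\epsilon)M_{ij})$.
\end{enumerate}
\end{proposition}

For Bernoulli edges, the split is that of \citet{leiner2025}. Its properties follow from Bayes' rule; see Supplement~\ref{app:fission}.

\begin{proposition}[Fission]
\label{prop:fission}
Let $A_{ij} \ind \Bern(M_{ij})$ with $M_{ij} \in (0,1)$, and let $\gamma \in (0,0.5)$. Obtain $\Atr$ by flipping each entry of $A$ independently with probability $\gamma$, and set $\Ate := A$. Define $r_0 := \gamma/(1-\gamma)$ and $r_1 := (1-\gamma)/\gamma$. Then,
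\begin{enumerate}[(i)]
\item $\Ate_{ij} \mid \Atr \ind \Bern(T_{ij})$, where $T_{ij} := \dfrac{r_s M_{ij}}{r_s M_{ij} + 1 - M_{ij}}$ with $s = \Atr_{ij}$, and
\item $T_{ij}(1-T_{ij}) \ge \gamma(1-\gamma) M_{ij}(1-M_{ij})$.
\end{enumerate}
\end{proposition}

\section{Step II: selecting the parameter}
\label{sec:select}

Any procedure may be applied to $\Atr$ to partition the nodes into $K$ non-empty communities, where $K$ does not depend on $n$. Let $\Ztr \in \{0,1\}^{n \times K}$ be the resulting membership matrix. The node pairs then fall into the $K^2$ disjoint blocks
\[
\Ic_{k\ell} := \left\{ (i,j) : \Ztr_{ik} = \Ztr_{j\ell} = 1 \right\}.
\]
The analyst also chooses a vector $u = (u_{k\ell}) \in \mathbb{R}^{K^2}$ with $\Vert u \Vert_2 = 1$, which may depend on $n$ and on $\Atr$. These choices determine a linear combination of mean connectivities,
\begin{equation}
\theta := \sum_{k,\ell} \frac{u_{k\ell}}{|\Ic_{k\ell}|} \sum_{(i,j) \in \Ic_{k\ell}} M_{ij}.
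\label{eq:theta}
\end{equation}
The matrix $M$ is not assumed to have any block structure.

\section{Step III: inference for the selected parameter}
\label{sec:inference}

\subsection{Gaussian and Poisson edges}

After thinning, $\theta$ is estimated by
\[
\hat\theta := \frac{1}{1-\epsilon} \sum_{k,\ell} u_{k\ell} \hat{B}_{k\ell}, \qquad \text{where} \quad \hat{B}_{k\ell} := \frac{1}{|\Ic_{k\ell}|} \sum_{(i,j) \in \Ic_{k\ell}} \Ate_{ij}.
\]
The Gaussian result is Proposition~4 of AWK. Its original proof is already short, and we include it only for completeness.

\begin{proposition}
\label{prop:gaussian}
In the setting of Proposition~\ref{prop:thinning}(i), with $\tau^2 > 0$ known, define $\sigma^2 := (1-\epsilon)^{-1}\tau^2 \sum_{k,\ell} u_{k\ell}^2/|\Ic_{k\ell}|$. Then,
$P\big(\theta \in [\hat\theta \pm \qa \cdot \sigma] \mid \Atr\big) = 1-\alpha$.
\end{proposition}

For Poisson edges, the variance must be estimated, and the guarantee is asymptotic.

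\begin{proposition}
\label{prop:poisson}
In the setting of Proposition~\ref{prop:thinning}(ii), define $\hat\sigma^2 := (1-\epsilon)^{-2} \sum_{k,\ell} u_{k\ell}^2 \hat{B}_{k\ell}/|\Ic_{k\ell}|$. If $\sum_{(i,j) \in \Ic_{k\ell}} M_{ij} \to \infty$ for all $k$ and $\ell$, then
\[
\lim_{n\to\infty} P\Big(\theta \in \big[\hat\theta \pm \qa \cdot \hat\sigma\big] ~\Big|~ \Atr\Big) = 1-\alpha.
\]
\end{proposition}

This contains Proposition~5 of AWK, whose assumptions include $M_{ij} \ge N_0 > 0$ and $|\Ic_{k\ell}|^{-1} = O(n^{-2})$.

\subsection{Bernoulli edges}

Conditioning on $\Atr_{ij} = s$ multiplies the odds of an edge by $r_s$. AWK therefore divide each block according to the value of $s$, average within each part, and then undo the change of odds. We call these $2K^2$ parts \emph{cells}, and give them a single index $c = (k,\ell,s)$. Define
\[
\Ic_c := \left\{ (i,j) \in \Ic_{k\ell} : \Atr_{ij} = s \right\}, \qquad m_c := |\Ic_c|, \qquad w_c := \frac{u_{k\ell}\, m_c}{|\Ic_{k\ell}|}, \qquad r_c := r_s.
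\]
The test proportion in cell $c$, its conditional mean, and the conditional variance of the corresponding count are
\[
\hat{p}_c := \frac{1}{m_c}\sum_{(i,j) \in \Ic_c} \Ate_{ij}, \qquad
p_c := \frac{1}{m_c}\sum_{(i,j) \in \Ic_c} T_{ij}, \qquad
v_c := \sum_{(i,j) \in \Ic_c} T_{ij}(1-T_{ij}).
\]
Let $D_c(x) := x + r_c(1-x)$, which is positive on $[0,1]$. Dividing the odds of a probability $x$ by $r_c$ yields the probability $x/D_c(x)$. The selected parameter of AWK, its estimator, and the variance estimate are
\begin{equation}
\xi := \sum_c \frac{w_c\, p_c}{D_c(p_c)}, \qquad
\hat\xi := \sum_c \frac{w_c\, \hat{p}_c}{D_c(\hat{p}_c)}, \qquad
\hat\sigma^2 := \sum_c w_c^2\, \frac{r_c^2\, \hat{p}_c(1-\hat{p}_c)}{m_c\, D_c(\hat{p}_c)^4}.
\label{eq:xi}
\end{equation}
(In their notation, $r_c = e^{c^{(s)}}$, $p_c = V^{(s)}_{k\ell}$, $\hat{p}_c = \hat{B}^{(s)}_{n,k\ell}$ and $x/D_c(x) = f(x,1/r_c)$, and the coefficient of $w_c^2$ in $\hat\sigma^2$ is $\hat\Delta^{(s)}_{n,k\ell}$.)

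We now state the main result. Under condition (b), it is exactly Proposition~8 of AWK.

\begin{proposition}
\label{prop:bernoulli}
In the setting of Proposition~\ref{prop:fission}, suppose that one of the following holds along the given sequence of realizations:
\begin{enumerate}[(a)]
\item $v_c \to \infty$ for every cell $c$, where $\gamma$ may depend on $n$; or
\item $\gamma$ is fixed, $0 < N_0 \le M_{ij} \le N_1 < 1$ for constants $N_0$ and $N_1$, and $m_c^{-1} = O(n^{-2})$ for every cell $c$.
\end{enumerate}
Then, for $\xi$, $\hat\xi$ and $\hat\sigma$ defined in \eqref{eq:xi},
\[
\liminf_{n\to\infty} P\Big(\xi \in \big[\hat\xi \pm \qa \cdot \hat\sigma\big] ~\Big|~ \Atr\Big) \ge 1-\alpha.
\]
\end{proposition}

In place of the delta method, the proof uses the identity
\begin{equation}
\frac{y}{D_c(y)} - \frac{x}{D_c(x)} = \frac{r_c\,(y-x)}{D_c(x)\,D_c(y)}, \qquad x,y \in [0,1],
\label{eq:identity}
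\end{equation}
which holds because $yD_c(x) - xD_c(y) = r_c\{y(1-x) - x(1-y)\} = r_c(y-x)$.

When the relevant blocks are homogeneous, the same proof gives asymptotically exact coverage of $\theta$. Under condition (b), this is Corollary~1 of AWK.

\begin{corollary}
\label{cor:exact}
In addition to the conditions of Proposition~\ref{prop:bernoulli}, suppose that for all large $n$, the means $M_{ij}$ are constant on each block $\Ic_{k\ell}$ with $u_{k\ell} \ne 0$. Then, for $\theta$ defined in \eqref{eq:theta},
$\lim_{n\to\infty} P\big(\theta \in [\hat\xi \pm \qa \cdot \hat\sigma] \mid \Atr\big) = 1-\alpha$.
\end{corollary}

\begin{remark}
\label{rem:sparse}
By Proposition~\ref{prop:fission}(ii), condition (a) holds whenever
\[
\gamma \sum_{(i,j) \in \Ic_c} M_{ij}(1-M_{ij}) \to \infty \quad \text{for every cell } c.
\]
Suppose that $\gamma$ is fixed. If the means are bounded away from $0$ and $1$, then the cell sizes may diverge arbitrarily slowly. If instead the cell sizes are of order $n^2$ and $\rho_n \le M_{ij} \le 1/2$, then it is enough that $n^2\rho_n \to \infty$. This allows networks with bounded expected degree. (The train network remains dense in this regime, since each of its entries takes each value with probability at least $\gamma$.)
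\end{remark}

\section{Discussion}
\label{sec:discussion}

The original proof uses the assumptions of a dense network and of cells of comparable size to confine the moving parameters to a compact set. Once errors are measured in relative terms, and the contrast is standardized before passing to the limit, there is no need to confine them. This is why the shorter argument is also the more general one.

The intervals are unchanged, so we refer to AWK for simulations and a data example. Their limitations are also unchanged. The edges must be independent, and for Bernoulli edges with heterogeneous blocks the guarantee concerns $\xi$ rather than $\theta$. AWK study the gap between these two parameters in their Propositions~6 and~7, which we neither use nor improve. Finally, Remark~\ref{rem:sparse} concerns coverage alone. It does not assert that useful communities can be recovered from a very sparse network after its entries have been flipped.

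\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Undirected networks and networks without self-loops}
\label{app:undirected}

Suppose that only the entries $A_{ij}$ with $(i,j) \in \mathcal{J}$ are modeled and split, where $\mathcal{J}$ is $\{i<j\}$, $\{i \le j\}$ or $\{i \ne j\}$. Following AWK, replace each $\Ic_{k\ell}$ by $\Ic_{k\ell} \cap \mathcal{J}$, assumed non-empty, and for undirected networks retain only the blocks with $k \le \ell$. The proofs below use nothing about the blocks except that they are a fixed number of disjoint index sets, determined in Step~II, on which the test edges are conditionally independent. Hence they apply word for word, and yield the three propositions in Supplement~S1 of AWK.

\section{Proofs}

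\subsection{Standard tools}

Apart from Chebyshev's inequality and Slutsky's theorem, the proof of the main result uses only the following case of Lindeberg's central limit theorem \citep[Proposition~2.27]{vaart1998}.

\begin{quote}
For each $n$, consider finitely many independent real random variables with mean zero, whose variances sum to one, and whose absolute values are at most a constant $\delta_n$. If $\delta_n \to 0$, then their sum converges in distribution to $\mathcal{N}(0,1)$.
\end{quote}

From Supplement~\ref{app:gaussian} onward, all probabilities, moments and limits are conditional on the given realizations. Thus the blocks, the cells, $u$ and the $T_{ij}$ are non-random.

\subsection{Proof of Proposition~\ref{prop:fission}}
\label{app:fission}

The pairs $(A_{ij}, \Atr_{ij})$ are independent. So, given $\Atr$, the $A_{ij}$ are independent, and the law of each depends only on $\Atr_{ij}$. Let $\pi := P(\Atr_{ij} = s)$ and $q_a := P(\Atr_{ij} = s \mid A_{ij} = a)$, so that $q_1/q_0 = r_s$ and $q_0q_1 = \gamma(1-\gamma)$. By Bayes' rule, given $\Atr_{ij} = s$, the values $A_{ij} = 1$ and $A_{ij} = 0$ have probabilities $q_1M_{ij}/\pi$ and $q_0(1-M_{ij})/\pi$. Their ratio gives (i), and their product gives (ii) because $\pi \le 1$. \qed

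\subsection{Proof of Proposition~\ref{prop:gaussian}}
\label{app:gaussian}

By Proposition~\ref{prop:thinning}(i), the $\hat{B}_{k\ell}$ are independent and Gaussian, with means $(1-\epsilon)|\Ic_{k\ell}|^{-1}\sum_{\Ic_{k\ell}} M_{ij}$ and variances $(1-\epsilon)\tau^2/|\Ic_{k\ell}|$. Hence $\hat\theta \sim \mathcal{N}(\theta,\sigma^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:poisson}}

In this proof, $c = (k,\ell)$ indexes blocks. The counts $S_c := |\Ic_c|\hat{B}_c$ are independent Poisson variables with means $\lambda_c := (1-\epsilon)\sum_{\Ic_c} M_{ij} \to \infty$. With $b_c := u_c/\{(1-\epsilon)|\Ic_c|\}$, we have
\[
\hat\theta - \theta = \sum_c b_c(S_c - \lambda_c), \qquad \hat\sigma^2 = \sum_c b_c^2 S_c.
\]
Let $\omega^2 := \sum_c b_c^2\lambda_c$, which is positive for large $n$. Then $\hat\sigma^2/\omega^2$ is a weighted average of the $K^2$ ratios $S_c/\lambda_c$, which have mean one and variance $1/\lambda_c$. Hence $\hat\sigma/\omega \pto 1$.

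Next, $a_c := b_c/\omega$ satisfies $\sum_c a_c^2\lambda_c = 1$, and so $|a_c| \le \lambda_c^{-1/2} \to 0$. Since $|e^{\mathrm{i}x} - 1 - \mathrm{i}x + x^2/2| \le |x|^3/6$, the characteristic function of $(\hat\theta-\theta)/\omega$ at any fixed $t$ is
\[
\exp\Big\{ \sum_c \lambda_c\big(e^{\mathrm{i}ta_c} - 1 - \mathrm{i}ta_c\big) \Big\} = \exp\Big\{ -\frac{t^2}{2} + O\big(\max_c |a_c|\big) \Big\} \to e^{-t^2/2}.
\]
By L\'evy's continuity theorem, $(\hat\theta-\theta)/\omega \dto \mathcal{N}(0,1)$, and Slutsky's theorem completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:bernoulli}}
\label{app:bernoulli}

Under (b), Proposition~\ref{prop:fission}(ii) gives $v_c \ge \gamma(1-\gamma)N_0(1-N_1)\,m_c \to \infty$. So we may assume (a), and take $n$ large enough that no cell is empty. Then $\hat{p}_c$ has mean $p_c \in (0,1)$ and variance $v_c/m_c^2$, where
\begin{equation}
v_c = m_c\,p_c(1-p_c) - \sum_{(i,j) \in \Ic_c}(T_{ij}-p_c)^2 \le m_c\,p_c(1-p_c).
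\label{eq:variance}
\end{equation}
Define $b_c := w_cr_c/D_c(p_c)^2$. These are not all zero because $u \ne 0$, and so
\begin{equation}
0 < \omega^2 := \sum_c \frac{b_c^2\,v_c}{m_c^2} ~\le~ \sum_c \frac{b_c^2\,p_c(1-p_c)}{m_c} =: \sigma^2.
\label{eq:omega}
\end{equation}

\paragraph{Relative errors.} By \eqref{eq:variance}, both $m_cp_c$ and $m_c(1-p_c)$ are at least $v_c$. Hence the ratios $\hat{p}_c/p_c$ and $(1-\hat{p}_c)/(1-p_c)$ have mean one and variance at most $1/v_c$, and they tend to one in probability by Chebyshev's inequality. So does
\[
R_c := \frac{D_c(\hat{p}_c)}{D_c(p_c)} = \frac{\hat{p}_c + r_c(1-\hat{p}_c)}{p_c + r_c(1-p_c)},
\]
because it is their average with weights proportional to $p_c$ and $r_c(1-p_c)$.

\paragraph{The variance estimate.} By \eqref{eq:xi},
\[
\hat\sigma^2 = \sum_c \frac{b_c^2\,p_c(1-p_c)}{m_c} \left[ \frac{\hat{p}_c}{p_c} \cdot \frac{1-\hat{p}_c}{1-p_c} \cdot \frac{1}{R_c^4} \right].
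\]
Thus $\hat\sigma^2/\sigma^2$ lies between the smallest and the largest of the $2K^2$ bracketed factors. Each of them tends to one in probability, so $\hat\sigma/\sigma \pto 1$.

\paragraph{The estimator.} Let $X_c := b_c(\hat{p}_c - p_c)/\omega$. By \eqref{eq:omega}, $\E[X_c^2] \le 1$, so $X_c = O_p(1)$. The identity \eqref{eq:identity} and $R_c \pto 1$ now give
\[
\frac{\hat\xi-\xi}{\omega} = \sum_c \frac{X_c}{R_c} = \sum_c X_c + o_p(1) = \sum_c \sum_{(i,j) \in \Ic_c} \frac{b_c}{m_c\,\omega}\big(\Ate_{ij} - T_{ij}\big) + o_p(1).
\]
The terms of the double sum are independent with mean zero, and their variances sum to one. Since $\omega^2 \ge b_c^2v_c/m_c^2$, every term from cell $c$ has absolute value at most $v_c^{-1/2}$, and $\max_c v_c^{-1/2} \to 0$. By the central limit theorem, $(\hat\xi-\xi)/\omega \dto \mathcal{N}(0,1)$.

\paragraph{Coverage.} Using first $\omega \le \sigma$ and then Slutsky's theorem,
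\begin{equation}
P\Big(|\hat\xi-\xi| \le \qa\,\hat\sigma\Big) ~\ge~ P\left(\frac{|\hat\xi-\xi|}{\omega} \le \qa\,\frac{\hat\sigma}{\sigma}\right) \longrightarrow 1-\alpha,
\label{eq:coverage}
\end{equation}
as required. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Suppose that $M_{ij} = \mu$ throughout $\Ic_{k\ell}$. On each of the two cells of this block, $T_{ij} = p_c = r_c\mu/(r_c\mu + 1 - \mu)$. Hence $p_c/D_c(p_c) = \mu$, and \eqref{eq:variance} is an equality. The weights $w_c$ of these two cells sum to $u_{k\ell}$, while blocks with $u_{k\ell} = 0$ have $w_c = b_c = 0$. Therefore, for all large $n$, we have $\xi = \theta$ and $\omega = \sigma$, and the inequality in \eqref{eq:coverage} is an equality. \qed

\begin{thebibliography}{99}

\bibitem[Ancell et~al.(2025)]{ancell2025}
Ancell, E., Witten, D. \& Kessler, D. (2025), `Post-selection inference with a single realization of a network', arXiv:2508.11843. Result numbers refer to the version dated February 2026.

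\bibitem[Auerbach et~al.(2026)]{auerbach2026}
Auerbach, E., Auerbach, J. \& McKenzie, S. (2026), `Post-selection inference for network structure', arXiv:2607.00312.

\bibitem[Chen \& Lei(2018)]{chen2018}
Chen, K. \& Lei, J. (2018), `Network cross-validation for determining the number of communities in network data', \emph{Journal of the American Statistical Association} \textbf{113}, 241--251.

\bibitem[Cochran(1977)]{cochran1977}
Cochran, W.~G. (1977), \emph{Sampling Techniques}, 3rd edn, Wiley.

\bibitem[Fithian et~al.(2017)]{fithian2017}
Fithian, W., Sun, D. \& Taylor, J. (2017), `Optimal inference after model selection', arXiv:1410.2597.

\bibitem[Freedman(2008)]{freedman2008}
Freedman, D.~A. (2008), `Notes on ratio estimators and the delta-method', lecture notes for Statistics 215, University of California, Berkeley.

\bibitem[Hoeffding(1956)]{hoeffding1956}
Hoeffding, W. (1956), `On the distribution of the number of successes in independent trials', \emph{Annals of Mathematical Statistics} \textbf{27}, 713--721.

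\bibitem[Holland et~al.(1983)]{holland1983}
Holland, P.~W., Laskey, K.~B. \& Leinhardt, S. (1983), `Stochastic blockmodels: first steps', \emph{Social Networks} \textbf{5}, 109--137.

\bibitem[Kasy(2015)]{kasy2015}
Kasy, M. (2015), `Uniformity and the delta method', arXiv:1507.05731.

\bibitem[Leiner et~al.(2025)]{leiner2025}
Leiner, J., Duan, B., Wasserman, L. \& Ramdas, A. (2025), `Data fission: splitting a single data point', \emph{Journal of the American Statistical Association} \textbf{120}, 135--146.

\bibitem[Li et~al.(2020)]{li2020}
Li, T., Levina, E. \& Zhu, J. (2020), `Network cross-validation by edge sampling', \emph{Biometrika} \textbf{107}, 257--276.

\bibitem[Neufeld et~al.(2024)]{neufeld2024}
Neufeld, A., Dharamshi, A., Gao, L.~L. \& Witten, D. (2024), `Data thinning for convolution-closed distributions', \emph{Journal of Machine Learning Research} \textbf{25}(57), 1--35.

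\bibitem[Neufeld et~al.(2026)]{neufeld2026}
Neufeld, A., Perry, R. \& Witten, D. (2026), `Inference conditional on selection: a review', arXiv:2604.09779.

\bibitem[Rasines \& Young(2023)]{rasines2023}
Rasines, D.~G. \& Young, G.~A. (2023), `Splitting strategies for post-selection inference', \emph{Biometrika} \textbf{110}, 597--614.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Wang \& Wang(2026)]{wang2026}
Wang, Z. \& Wang, J. (2026), `Fission cross-validation for binary networks', arXiv:2612.01092.

\end{thebibliography}

\end{document}
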